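\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\PG}{\mathcal{P}_{\Gamma}}
\newcommand{\Ls}{L^{\star}}
\newcommand{\Us}{U^{\star}}
\newcommand{\Vs}{V^{\star}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Res}{\mathsf{Res}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{An Exact Bridge between Convex and Nonconvex Robust PCA:\\
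Every Local Minimum Attains the Optimal Noise Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study low-rank matrix estimation under dense noise, gross outliers and missing data. Chen, Fan, Ma and Yan showed that the convex estimator lies close to one approximate stationary point of a factorized program, reached by starting from the truth. We ask whether every local minimizer is the convex estimator when the regularization is statistically optimal. For their program the answer depends on the noise. It is yes when the noise level exceeds a constant times the typical signal entry, and it can be no at lower noise, for any fixed factor width. For the square-root version of the program the answer is yes at every noise level. With bounded width and incoherence, this needs only $O(n\log n)$ observations and allows a constant fraction of randomly signed outliers. It uses no incoherence penalty and no assumption on the singular values. Under the noise condition of Chen et al., all local minimizers represent one matrix, which attains their Euclidean and entrywise error rates for any condition number.
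\end{abstract}

\noindent\textbf{Keywords:} robust principal component analysis, optimization landscape, convex relaxation, square-root loss, $\ell_\infty$ guarantees

\tableofcontents

\section{Introduction}

Robust principal component analysis (robust PCA) seeks a low-rank matrix $\Ls\in\R^{n\times n}$ from observations
\begin{equation}
M_{ij}=\Ls_{ij}+S^\star_{ij}+E_{ij},\qquad (i,j)\in\Omega,
\end{equation}
where $S^\star$ holds sparse outliers of arbitrary size, $E$ is dense random noise, and $\Omega$ may contain only a small fraction of the entries \cite{CLMW,CSPW}. Much of its statistical theory concerns convex programs, while large instances are usually solved by local search over low-rank factors.

Chen, Fan, Ma and Yan \cite{CFMY} connected the two approaches. They ran a nonconvex algorithm from the true factors, proved that it stays accurate, and showed that one of its iterates nearly solves the convex program. This gave near-optimal guarantees for the convex estimator. It gave no guarantee for a local search that does not know the truth, and the authors point out that even the global minimizer of the factorized program is not covered explicitly. The present paper studies the connection in this other direction.

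\subsection{Convex and factorized programs}

The two programs of \cite{CFMY} are
\begin{align}
&\underset{L,S\in\R^{n\times n}}{\text{minimize}}&&\tfrac12\|\PO(L+S-M)\|_\F^2+\lambda\|L\|_*+\tau\|S\|_1,\label{eq:cvx}\\
&\underset{X,Y\in\R^{n\times k},\ S\in\R^{n\times n}}{\text{minimize}}&&\tfrac12\|\PO(XY^\top+S-M)\|_\F^2+\tfrac\lambda2\big(\|X\|_\F^2+\|Y\|_\F^2\big)+\tau\|S\|_1.\label{eq:ncvx}
\end{align}
Here $\PO$ sets the entries outside $\Omega$ to zero. The width $k$ may exceed the rank $r$ of $\Ls$, since $r$ is rarely known. Our question is the following.
\begin{quote}
\emph{With statistically optimal regularization, does every local minimizer of the factorized program solve the convex program?}
\end{quote}
Noise makes this question harder in two ways. The convex solution is no longer the truth, and its rank is not known in advance. Moreover, one cannot raise $\lambda$ to simplify the landscape, because the bias grows in proportion to $\lambda$.

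\subsection{An obstruction at low noise}

For \eqref{eq:ncvx} the answer can be negative, even with no missing data and a perfectly conditioned signal.

\begin{theorem}\label{thm:neg}
For each $k\ge2$ there is $c_k>0$ with the following property. For every multiple $n$ of $k+2$, there is a rank-two matrix $\Ls$ with $\|\Ls\|_\infty=1$, both singular values equal to $n/2$, and incoherence $\mu=1$, such that the following holds. Suppose that all entries are observed, that $0<\tau\le c_k$ and $0<\lambda\le c_k\tau n$, and that $\min\{|S^\star_{ij}+E_{ij}|,1\}$ has average at most $c_k$ along each row and column. Then \eqref{eq:ncvx} has a local minimizer that is not global and obeys $\|XY^\top-\Ls\|_\F\ge\|\Ls\|_\F$.
\end{theorem}

Under the model and tuning of \cite[Theorem 1]{CFMY} with full observation, these hypotheses hold with high probability once $n$ is large and $\sigma\sqrt{\log n}$ is small. The cause is that $\tau$ is matched to the noise. Far from the truth the fitting errors are much larger than $\tau$, and the program treats them as outliers.

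This suggests letting the threshold follow the size of the residual, which is what happens when the square on the loss is removed:
\begin{align}
&\underset{L,S}{\text{minimize}}&&\sqrt{\eps n^2p}\,\|\PO(L+S-M)\|_\F+\beta\|L\|_*+\|S\|_1,\label{eq:scvx}\\
&\underset{X,Y\in\R^{n\times k},\ S}{\text{minimize}}&&\sqrt{\eps n^2p}\,\|\PO(XY^\top+S-M)\|_\F+\tfrac\beta2\big(\|X\|_\F^2+\|Y\|_\F^2\big)+\|S\|_1.\label{eq:sncvx}
\end{align}
Here $p$ is the sampling rate. Program \eqref{eq:scvx} is the square-root principal component pursuit of Zhang, Yan and Wright \cite{ZYW}, written for missing data. A solution with nonzero residual also solves \eqref{eq:cvx}, with $\lambda=\beta\tau$ and a value of $\tau$ selected by the data. So the two convex programs give the same kind of estimator. Their factorized forms behave very differently.

\subsection{Models, assumptions and notation}

Let $\Ls=\Us\Sigma V^{\star\top}$ be a compact singular value decomposition of rank $r\ge1$, with smallest singular value $\sigma_{\min}$. All random variables below are mutually independent.

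\begin{assumption}[Incoherence]\label{as:inc}
Every row of $\Us$ and of $\Vs$ has squared norm at most $\nu/n$, where $\nu:=\mu r$.
\end{assumption}
\begin{assumption}[Sampling]\label{as:samp}
Each entry belongs to $\Omega$ with probability $p$.
\end{assumption}
\begin{assumption}[Outliers]\label{as:out}
$\Prob\{S^\star_{ij}\ne0\}\le\rho$. The law of $S^\star_{ij}$ may depend on $(i,j)$ and on $\Ls$.
\end{assumption}
\begin{assumption}[Noise]\label{as:noise}
Each $E_{ij}$ is symmetric about zero, and $\E E_{ij}^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Signs of outliers]\label{as:sign}
Each $S^\star_{ij}$ is symmetric about zero.
\end{assumption}

This is the model of \cite{CFMY}, with finite variance in place of sub-Gaussian tails. The square-root program estimates the noise level itself. For that program we also ask that $\sigma$ be the true order of the noise:
\begin{equation}\label{eq:nondeg}
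\Prob\{|E_{ij}|\ge\sigma/4\}\ge1/4\qquad\text{for all }(i,j).
\end{equation}
The noiseless case $\sigma=0$ is allowed.

We call $(X,Y,S)$ a \emph{second-order point} of \eqref{eq:ncvx} or \eqref{eq:sncvx} in either of two cases. The first is that it is a local minimizer. The second is that $S$ is optimal given $(X,Y)$ and that, with $S$ frozen, the objective is smooth near $(X,Y)$ with zero gradient and positive semidefinite Hessian. For \eqref{eq:sncvx}, the second case is used only when the residual is nonzero.

The spectral, Frobenius, nuclear, entrywise $\ell_1$ and entrywise $\ell_\infty$ norms are $\|\cdot\|$, $\|\cdot\|_\F$, $\|\cdot\|_*$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The $i$th row of $A$ is $A_i$. We write $a\lesssim a'$ if $a\le Ca'$ for an absolute constant $C$.

\subsection{Main results}

We first state the result for bounded width and incoherence. The condition number is unrestricted.

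\begin{theorem}\label{thm:const}
Suppose that Assumptions \ref{as:inc}--\ref{as:sign} and \eqref{eq:nondeg} hold, with $r\le k$ and $k,\mu=O(1)$. Take $\eps$ to be a small enough constant and $\beta$ a large enough constant times $\sqrt{np}$. There are constants $C,c>0$ such that, if
\[
np\ge C\log n\qquad\text{and}\qquad\rho\le c,
\]
then the following hold with probability $1-O(n^{-10})$.
\begin{enumerate}
\item Every second-order point of \eqref{eq:sncvx} is a global minimizer. The pairs $(XY^\top,S)$ given by these points are exactly the solutions of \eqref{eq:scvx}, and $\operatorname{rank}(XY^\top)\le r$.
\item Every such point obeys $n^{-2}\|XY^\top-\Ls\|_1\le C\sigma/\sqrt{np}$.
\item If also $\sigma\sqrt{(n\log n)/p}\le c\,\sigma_{\min}$, then all these points have the same product $XY^\top$, and
\[
\|XY^\top-\Ls\|_\F\le C\sigma\sqrt{\frac np},\qquad
\|XY^\top-\Ls\|_\infty\le C\sigma\sqrt{\frac{\log n}{np}}.
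\]
\end{enumerate}
\end{theorem}

Several features deserve comment; see also Table \ref{tab}.
\begin{itemize}
\item \emph{An exact and global equivalence.} Item 1 covers the whole parameter space, including spiky factors. It needs no signal-to-noise condition, so it remains true when the convex program discards weak components of $\Ls$.
\item \emph{Accuracy of every local minimizer.} The noise condition and the rates in item 3 are those of \cite[Theorem 1]{CFMY}. The Euclidean rate matches the oracle bound of \cite{CP}. Here these rates hold at every second-order point, for any condition number, and with tuning that does not involve $\sigma$.
\item \emph{Samples and outliers.} The sample size $n\log n$ is optimal in order, since below it some row is unobserved. The corresponding conditions in \cite{CFMY} are $n^2p\gtrsim n\log^6n$ and $\rho\lesssim1/\log n$.
\end{itemize}

\begin{table}[t]
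\centering\small
\caption{Guarantees for factorized programs, for bounded rank and incoherence. Here $\kappa$ is the condition number. The outlier locations in \cite{GJZ} may be adversarial.}\label{tab}
\medskip
\begin{tabular}{l|c|c|c|l}
\hline
&Dense noise&Outlier fraction&Missing data&Points covered\\\hline
\cite{GJZ}, robust PCA&no&$\kappa^{-5}$&no&all local minima\\
\cite{GongLaiMa}&no&$1/\log n$&no&the true factors\\
\cite{CFMY}&yes&$1/(\kappa^3\log n)$&$np\gtrsim\kappa^4\log^6n$&one trajectory from the truth\\
This paper&yes&constant&$np\gtrsim\log n$&all local minima\\\hline
\end{tabular}
\end{table}

Theorem \ref{thm:const} is a special case of the next result, in which $k$ and $\mu$ may grow. Its conditions are
\begin{equation}\label{eq:cond}
r\le k,\qquad 0<\eps\le\frac{c_0}{k\nu^2},\qquad\rho\le\frac{\eps}{100},\qquad\beta=C_\beta k\sqrt{np},\qquad np\ge C_{\mathsf{sample}}\frac{k^3\log n}{\eps}.
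\end{equation}
The absolute constant $c_0$ is small and $C_\beta$ is large. After they are fixed, $C_{\mathsf{sample}}$ is taken large and $c_{\mathsf{noise}}$ below is taken small.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:inc}--\ref{as:sign}, \eqref{eq:nondeg} and \eqref{eq:cond} hold. Put $t_0:=\sigma/\sqrt\eps$ and $\chi:=k\sqrt r+\sqrt{\log n}$. With probability $1-O(n^{-10})$:
\begin{enumerate}
\item Item 1 of Theorem \ref{thm:const} holds.
\item Every second-order point of \eqref{eq:sncvx} obeys $n^{-2}\|XY^\top-\Ls\|_1\lesssim t_0k^{3/2}/\sqrt{np}$.
\item If also
\begin{equation}\label{eq:snr}
\nu\chi t_0\sqrt{n/p}\le c_{\mathsf{noise}}\sigma_{\min},
\end{equation}
then all second-order points have the same product $L=XY^\top$, and
\begin{equation}\label{eq:rates}
\|L-\Ls\|_\F\lesssim t_0k\sqrt{rn/p},\qquad\|L-\Ls\|_\infty\lesssim\nu\chi t_0/\sqrt{np}.
\end{equation}
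\end{enumerate}
\end{theorem}

We now return to the original program. Its spurious points can be recognized from a single number, and they disappear at high noise.

\begin{theorem}\label{thm:ls}
Suppose that Assumptions \ref{as:inc}--\ref{as:sign} and \eqref{eq:cond} hold with $\sigma>0$. Take $\tau=10\sigma/\sqrt\eps$ and $\lambda=\beta\tau$. With probability $1-O(n^{-10})$:
\begin{enumerate}
\item A second-order point of \eqref{eq:ncvx} is a global minimizer if and only if
\begin{equation}\label{eq:test}
\|\PO(XY^\top+S-M)\|_\F^2\le\eps\tau^2n^2p.
\end{equation}
The global minimizers give exactly the solutions of \eqref{eq:cvx}. They have rank at most $r$ and satisfy the conclusions of items 2 and 3 of Theorem \ref{thm:main}.
\item If $\sigma\ge C\|\Ls\|_\F/n$ for a large absolute constant $C$, then every second-order point of \eqref{eq:ncvx} is a global minimizer.
\end{enumerate}
\end{theorem}

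For fixed $k\ge2$, $\mu$ and $\eps$, Theorems \ref{thm:neg} and \ref{thm:ls} locate the transition up to constants. The landscape of \eqref{eq:ncvx} is benign when $\sigma$ is large compared with the root mean square entry of $\Ls$, and it can fail to be benign when $\sigma$ is small compared with it. The factor $\nu^{-2}$ in \eqref{eq:cond} is necessary for the test \eqref{eq:test}; see Appendix \ref{app:neg}.

\subsection{A sketch of the technical approach}

Landscape proofs for matrix completion usually penalize large rows of the factors, because the sampled loss approximates its mean only on incoherent matrices. Our objective has no such penalty, and we proceed in three steps.

\paragraph{Comparing loss values.} Eliminating $S$ leaves a Huber loss, which is Lipschitz. It stays uniformly close to its mean in a norm that charges little for errors confined to a few rows or columns of the true tangent space.

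\paragraph{Repairing heavy rows.} At a stationary point each factor is optimal given the other. We compare it with the factor obtained by projecting its heavy rows onto the true subspace. The comparison shows that heavy rows carry little of the error. If the residual is small relative to the threshold, it follows that the loss gradient is close in spectral norm to a multiple of the repaired error matrix. The square-root loss guarantees this residual condition at every stationary point.

\paragraph{Counting eigenvalues.} A full-rank stationary point that is not optimal gives $k+1$ singular values of the gradient at or above the regularization level. The signal can account for only $r$ of them. This forces one direction of the factors to be weak, and that direction yields negative curvature. The argument never divides by a singular value of $\Ls$.

\subsection{Outliers with arbitrary signs}

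Without Assumption \ref{as:sign}, the convex estimator can have a bias of order $\sigma\rho$ per entry \cite[Section 1.6]{CFMY}. For bounded $k$ and $\mu$, local minimizers suffer no more than this.

\begin{theorem}\label{thm:sign}
Suppose that Assumptions \ref{as:inc}--\ref{as:noise}, \eqref{eq:nondeg} and \eqref{eq:cond} hold. With probability $1-O(n^{-10})$, every second-order point of \eqref{eq:sncvx} obeys
\[
n^{-2}\|XY^\top-\Ls\|_1\lesssim\sigma\sqrt{k/\eps}\,\big(k/\sqrt{np}+\rho\big).
\]
In particular, if $\sigma=0$, then every local minimizer satisfies $XY^\top=\Ls$.
\end{theorem}

\section{Prior art}

Exact recovery by convex programming was established in \cite{CLMW,CSPW}, and stability under noise in \cite{ZLWCM}. The optimal rate under random noise is due to \cite{CFMY}, building on the matrix completion analysis of \cite{CCFMY}. Huber-type convex estimators with an entrywise constraint were studied in \cite{EvdG,dOrsi}. The square-root formulation \cite{ZYW} follows the square-root Lasso \cite{BCW}, and it is a form of Huber's joint estimation of location and scale \cite{Huber}. It was introduced to avoid tuning. We use it for its effect on the landscape.

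Nonconvex algorithms with spectral initialization or spectral projections were analyzed in \cite{NNSAJ,YPCC}. The closest global result is that of Ge, Jin and Zheng \cite{GJZ}. They treat noiseless, fully observed robust PCA at the exact rank, with explicit sparsity and magnitude constraints on $S$. We borrow their device of testing curvature with $S$ frozen. The landscape results for matrix completion in \cite{GLM,GJZ,ChenLi} use a row-norm penalty and do not allow outliers. McRae and Zhang \cite{MZ} study factorized nuclear norm regularization under restricted isometry assumptions, which entry sampling does not satisfy. For the factorized $\ell_1$ loss, global results are known in rank one \cite{JOZLS,FS}, and Gong, Lai and Ma \cite{GongLaiMa} describe the geometry at the true factors in general rank.

Several tools below are standard. Rank-deficient second-order points are known to be globally optimal \cite{JBAS}. Contraction bounds and sign-pattern counts for low-rank matrices appear in \cite{SS} and \cite{SAJ}. Our entrywise analysis uses the leave-one-out method \cite{MWCC,CFMY}, applied to constrained minimizers rather than to the iterates of an algorithm.

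\section{Architecture of the proof}

This section states the intermediate results and derives Theorems \ref{thm:main}--\ref{thm:sign} from them. Theorem \ref{thm:neg} is proved in Appendix \ref{app:neg}.

Let $N=S^\star+E$, $P_U=\Us U^{\star\top}$, $P_V=\Vs V^{\star\top}$ and $W=\Us V^{\star\top}$. Put $b=0$ if Assumption \ref{as:sign} holds, and $b=\rho$ otherwise. Set
\[
\Lambda=\beta/p,\qquad\Lambda_+=\Lambda+nb,\qquad\omega=C_\omega\sqrt{n/p},\qquad\eta=\omega/\Lambda,
\]
where $C_\omega$ is the absolute constant from Lemma \ref{lem:events}. In the intermediate results, the constants hidden in $\lesssim$ do not depend on those in \eqref{eq:cond} and \eqref{eq:snr}. We write $a\ll a'$ when the choice of the latter constants makes $a/a'$ smaller than any required absolute constant. By \eqref{eq:cond},
\begin{equation}\label{eq:small}
k\eta\ll1,\quad\eps k\nu^2\ll1,\quad k\Lambda_+^2\ll\eps n^2,\quad k\nu\Lambda_+\ll n,\quad\nu^2k^3\log n\ll np.
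\end{equation}

\subsection{Reduction to a Huber loss}\label{sec:red}

For $t\ge0$, let $\ell_t(y)=y^2/(2t)$ if $|y|<t$ and $\ell_t(y)=|y|-t/2$ otherwise. We always write $H=\Ls-L$. Define
\begin{gather*}
\cL_t(H)=\frac1p\sum_{\Omega}\big[\ell_t(N_{ij}+H_{ij})-\ell_t(N_{ij})\big],\qquad\Phi_t(L)=\cL_t(H)+\Lambda\|L\|_*,\\
\Res_t(L)=\frac1{n^2p}\sum_\Omega\min\big\{(M_{ij}-L_{ij})^2/t^2,\,1\big\}.
\end{gather*}
At $t=0$ the last summand is the indicator of $M_{ij}\ne L_{ij}$. For $t>0$, minimizing \eqref{eq:cvx} over $S$ with $(\tau,\lambda)=(t,\beta t)$ gives $pt\,\Phi_t$ plus a constant. The optimal $S$ satisfies
\begin{equation}\label{eq:G}
\PO(M-L-S)=pt\,G,\qquad G:=\nabla\cL_t(H),\qquad\|pG\|_\F^2=n^2p\,\Res_t(L).
\end{equation}
In particular, \eqref{eq:test} says that $\Res_\tau(XY^\top)\le\eps$.

Call $t$ \emph{admissible} if $t\ge t_0/25$. Call $(X,Y)$ \emph{$t$-stationary} if $X^\top X=Y^\top Y$ and each factor minimizes
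\[
\cL_t(\Ls-XY^\top)+\tfrac\Lambda2\|F\|_\F^2,\qquad F:=\begin{bmatrix}X\\Y\end{bmatrix},
\]
when the other is fixed. For $t>0$ this is equivalent to
\begin{equation}\label{eq:first}
GY=\Lambda X,\qquad G^\top X=\Lambda Y.
\end{equation}
A second-order point of \eqref{eq:ncvx} with $(\tau,\lambda)=(t,\beta t)$ is $t$-stationary. Its Hessian in the direction $(uw^\top,vw^\top)$ gives, for all $u,v\in\R^n$ and all unit $w\in\R^k$,
\begin{equation}\label{eq:second}
2u^\top Gv\le\frac1{pt}\big\|\PO\big(u(Yw)^\top+(Xw)v^\top\big)\big\|_\F^2+\Lambda\big(\|u\|_2^2+\|v\|_2^2\big).
\end{equation}

\begin{lemma}\label{lem:red}
Let $(X,Y,S)$ be a second-order point of \eqref{eq:sncvx}. Put $L=XY^\top$ and $t=\|\PO(L+S-M)\|_\F/\sqrt{\eps n^2p}$. Then $(X,Y)$ is $t$-stationary and $\Res_t(L)\le\eps$. If $t>0$, then $\Res_t(L)=\eps$, and \eqref{eq:G} and \eqref{eq:second} hold.
\end{lemma}
\begin{proof}
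Let $t>0$. The inequality $\sqrt{\eps n^2p}\,a\le a^2/(2t)+\eps n^2pt/2$ gives a majorant of the objective that touches it at the given point. So the point is a second-order point of the majorant, which is \eqref{eq:ncvx} with $(\tau,\lambda)=(t,\beta t)$ up to scaling and a constant. Then \eqref{eq:G} gives $\Res_t(L)=\eps$.

Let $t=0$, so that the point is a local minimizer with $S=\PO(M-L)$. Restricting to triples with zero residual shows that $(X,Y)$ locally minimizes $\cL_0+\frac\Lambda2\|F\|_\F^2$. This function is convex in each factor. Varying $(Xe^{sA},Ye^{-sA})$ over symmetric $A$ gives $X^\top X=Y^\top Y$. Finally, suppose that $S$ has $m$ nonzero entries. Moving each toward zero by a small $a>0$ changes the objective by $a(\sqrt{\eps n^2pm}-m)$, so $m\le\eps n^2p$.
\end{proof}

\subsection{Uniform control of the sampled loss}

With $\zeta=\sqrt{\nu\log n}/n$, define the norm
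\[
\tn{H}=\inf\big\{\|A_0\|_*+\zeta\|A_1\|_1+\zeta\|A_2\|_1:\ H=A_0+A_1P_V+P_UA_2\big\}\le\|H\|_*.
\]
For $a\ge t$, let $q_{t,a}(y)=\min\{\ell_t(y),a-t/2\}$.

\begin{lemma}\label{lem:events}
With probability $1-O(n^{-10})$, the following hold.
\begin{enumerate}
\item[(a)] For all $H$, all $a\ge t\ge0$, and $f\in\{\ell_t,q_{t,a}\}$,
\[
\Big|\frac1p\sum_\Omega\big[f(N_{ij}+H_{ij})-f(N_{ij})\big]-\sum_{i,j}\E\big[f(N_{ij}+H_{ij})-f(N_{ij})\big]\Big|\le\omega\tn{H}.
\]
The expectation is taken with $H$, $t$ and $a$ held fixed.
\item[(b)] Each row and column of $\Omega$ has at most $2np$ entries. For every $j$ and every $x$ in the column space of $\Us$, we have $\sum_{i:(i,j)\in\Omega}x_i^2\le2p\|x\|_2^2$. The transposed statement holds for $\Vs$.
\item[(c)] $\Res_{10t_0}(\Ls)\le\eps/25$.
\item[(d)] If \eqref{eq:nondeg} holds and $\sigma>0$, then every $L$ of rank at most $k$ has $|M_{ij}-L_{ij}|\ge\sigma/4$ on at least $n^2p/32$ observed entries.
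\end{enumerate}
\end{lemma}

We work on this event from now on. Let $h(x)=\min\{x^2/t,|x|\}$, with $h(x)=|x|$ at $t=0$, and put $h(H)=\sum_{i,j}h(H_{ij})$. For $L=XY^\top$ define
\[
\cR=\cR(X,Y)=\tfrac12\|F\|_\F^2-\langle W,XY^\top\rangle\ge0,\qquad\cE=h(H)+\Lambda\cR+t\Lambda_+^2.
\]
The energy $\cE$ is our measure of distance from the truth. For a general $L$ it is evaluated at balanced factors, meaning $X^\top X=Y^\top Y$, for which $\frac12\|F\|_\F^2=\|L\|_*$.

\begin{lemma}\label{lem:basic}
For every $L$, of any rank, and every admissible $t$:
\begin{enumerate}
\item[(a)] $\Phi_t(L)-\Phi_t(\Ls)\ge\cE/32-O(rt\Lambda_+^2)$;
\item[(b)] if $t>0$ and $t\ge10t_0$, then $\Res_t(L)\le\eps/10+O\big(\cE/(tn^2)\big)$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix \ref{app:pre}.

\subsection{Stationary points with small residual}

Let $B_{ij}=\E\ell_t'(N_{ij})$, with $\ell_0'=\operatorname{sign}$. Symmetry gives $|B_{ij}|\le b$. The next proposition is the main step, and it uses only first-order information. Its proof is in Appendix \ref{app:first}.

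\begin{prop}\label{prop:first}
Let $t$ be admissible, and let $(X,Y)$ be $t$-stationary with $\Res_t(XY^\top)\le\eps$. If $t=0$, then $XY^\top=\Ls$. If $t>0$, then there are $X',Y'\in\R^{n\times k}$, stacked as $F'$, such that
\[
\|F-F'\|_\F^2\le\gamma\Theta,\qquad\|t(G-B)-H'\|\le\gamma\Theta,\qquad t\cE\lesssim k\Theta^2.
\]
Here $H'=\Ls-X'Y'^\top$, $\Theta=\|H'\|+t\Lambda_+$ and $\gamma=10^{-4}$.
\end{prop}

The curvature condition then bounds the gradient; see Appendix \ref{app:second}.

\begin{prop}\label{prop:second}
In the setting of Proposition \ref{prop:first}, suppose that $t>0$ and that \eqref{eq:second} holds. Then $\cE\lesssim kt\Lambda_+^2$. If $b=0$, then $\|G\|\le\Lambda$, and at most $r$ singular values of $G$ equal $\Lambda$.
\end{prop}

\subsection{Entrywise accuracy of the convex solution}

The results of \cite{CFMY} use a different ratio $\lambda/\tau$ and depend on the condition number. We therefore prove the version we need in Appendix \ref{app:loo}.

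\begin{prop}\label{prop:loo}
Suppose that $b=0$, $\sigma>0$, and \eqref{eq:snr} holds. With probability $1-O(n^{-10})$, for all $t\in[t_0/25,10t_0]$, the function $\Phi_t$ has a unique minimizer, and this minimizer obeys \eqref{eq:rates}.
\end{prop}

\subsection{Proofs of Theorems \ref{thm:main}--\ref{thm:sign}}

\paragraph{Theorem \ref{thm:sign} and item 2 of Theorem \ref{thm:main}.}
Take a second-order point of \eqref{eq:sncvx}, with $L$ and $t$ as in Lemma \ref{lem:red}. If $\sigma>0$, Lemma \ref{lem:events}(d) gives
\[
\eps\ge\Res_t(L)\ge\tfrac1{32}\min\{\sigma^2/(16t^2),1\},
\]
so $t$ is admissible. If $\sigma=0$, every $t$ is admissible. When $t=0$, Proposition \ref{prop:first} gives $L=\Ls$.

When $t>0$, Proposition \ref{prop:second} gives $\cE\lesssim kt\Lambda_+^2\ll\eps tn^2$. Since $\Res_t(L)=\eps$, Lemma \ref{lem:basic}(b) forces $t<10t_0$. In particular, $t>0$ is impossible if $\sigma=0$. Finally,
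\begin{equation}\label{eq:l1}
\|H\|_1\le n\sqrt{t\cE}+\cE\lesssim nt_0\sqrt k\,\Lambda_+,
\end{equation}
which gives both error bounds.

\paragraph{Item 1 of Theorem \ref{thm:main}.}
Let $\sigma>0$, so that $t>0$. Proposition \ref{prop:second} gives $\|G\|\le\Lambda$, and \eqref{eq:first} gives $\langle G,L\rangle=\Lambda\|L\|_*$. Hence $pG\in\beta\,\partial\|L\|_*$. Also $pG\in\partial\|S\|_1$, and $-pG$ is the gradient of the first term of \eqref{eq:scvx}. So $(L,S)$ solves \eqref{eq:scvx}. The factorized objective dominates the convex one, with equality at balanced factors, so the point is a global minimizer.

A second-order point exists because the objective is coercive. At any other convex solution $(L',S')$, the three subgradient inequalities above must all be tight. In particular $\langle G,L'\rangle=\Lambda\|L'\|_*$. The column and row spaces of $L'$ therefore lie in the singular spaces of $G$ for the value $\Lambda$. Thus $\operatorname{rank}(L')\le r$, and balanced factors of $L'$ give a global minimizer of \eqref{eq:sncvx}.

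Let $\sigma=0$. Every second-order point gives $(\Ls,\PO N)$, so it suffices to show that this pair uniquely solves \eqref{eq:scvx}. Take any $(L,S)$ with $S$ supported on $\Omega$, and define $t$ from its residual as in Lemma \ref{lem:red}. We have $\ell_t(y)\ge|y|-\frac t2\mathbf 1\{y\neq0\}$. By Lemma \ref{lem:events}(c), the objective at $(L,S)$ exceeds that at $(\Ls,\PO N)$ by at least
\[
p\big[\Phi_t(L)-\Phi_t(\Ls)+\tfrac{12}{25}\eps tn^2\big]\ge p\,\cE/32.
\]
The inequality uses Lemma \ref{lem:basic}(a) and \eqref{eq:small}. The right side is positive unless $t=0$ and $L=\Ls$.

\paragraph{Item 3 of Theorem \ref{thm:main}.}
We may assume $\sigma>0$. Each second-order point gives a minimizer of $\Phi_t$ with $t\in[t_0/25,10t_0]$, so Proposition \ref{prop:loo} applies. It remains to show that $t$ is the same for all solutions.

Suppose that $(L',S')$ has scale $t'\ne t$. Tightness of the subgradient inequalities gives $\PO(M-L'-S')=pt'G$. It also shows that $S$ and $S'$ vanish wherever $|pG_{ij}|<1$, which excludes at most $\eps n^2p$ entries. So $(t'L-tL')/(t'-t)$ agrees with $M$ on all other observed entries. This matrix has rank at most $r$, which contradicts Lemma \ref{lem:events}(d).

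\paragraph{Theorem \ref{thm:ls}.}
Here $t=\tau=10t_0$, and Lemma \ref{lem:events}(d) is not needed. If \eqref{eq:test} holds, then Proposition \ref{prop:second} shows as above that the point solves \eqref{eq:cvx} and is a global minimizer. Conversely, a global minimizer has $\Phi_t(L)\le\Phi_t(\Ls)$, so Lemma \ref{lem:basic} gives \eqref{eq:test}. The rest of item 1 follows from the tightness argument, \eqref{eq:l1} and Proposition \ref{prop:loo}.

For item 2, convexity and $\langle G,L\rangle=\Lambda\|L\|_*$ give $\Phi_t(L)\le\Phi_t(0)$ at every stationary point. Since $B=0$ and $\ell_t'$ is $t^{-1}$-Lipschitz, Lemma \ref{lem:events}(a) gives
\[
\Phi_t(0)\le\|\Ls\|_\F^2/(2t)+\omega\|\Ls\|_*\le\|\Ls\|_\F^2/(2t)+\Phi_t(\Ls).
\]
By Lemma \ref{lem:basic}, $\Res_t(L)\le\eps/10+O\big(\eps\|\Ls\|_\F^2/(\sigma^2n^2)+r\Lambda^2/n^2\big)\le\eps$. \qed

\section{Discussion}

With the square-root loss, convex and factorized robust PCA define the same estimator at the statistically optimal level of regularization, and any second-order point computes it. With the squared loss, the same is true at high noise or after checking \eqref{eq:test}, and it can fail otherwise.

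The results have several limitations. The dependence on $k$ and $\mu$ is polynomial, and its dependence on the rank is worse than in \cite{CFMY}. We claim optimal rates only when these parameters are bounded. The positive results need $\lambda/\tau\gtrsim\sqrt{np}$, which is the scaling of \cite{CLMW}. The tuning in \cite{CFMY} has the same order of $\lambda$ but a threshold larger by $\sqrt{\log n}$, and only Theorem \ref{thm:neg} covers it. Finally, we have treated square matrices, and we have not bounded the number of iterations needed to reach a second-order point.

\appendix

\section{Preliminaries}\label{app:pre}

\subsection{Proof of Lemma \ref{lem:events}}

\emph{Part (a).} For $t>0$ we have $\ell_t(y)=\frac1{2t}\int_{-t}^t|y+s|\,ds-t/2$. Also $q_{t,a}(y)=\ell_t(y)-\frac12(|y-a|+|y+a|)+a$. It therefore suffices to treat $f(y)=|y+s|$ uniformly over $s\in\R$, with $\omega/2$ in place of $\omega$.

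Let $\delta_{ij}$ be the indicator of $\Omega$. After rescaling $H$, we must show that $Z\lesssim\sqrt{np}$, where
\[
Z=\sup_{x,y\in\R}\ \sup_{\tn H\le1}\Big|\sum_{i,j}\big(\delta_{ij}f_{ij}-\E\delta_{ij}f_{ij}\big)\Big|,\qquad f_{ij}=|w_{ij}+H_{ij}|-|w_{ij}|,\quad w_{ij}=xN_{ij}+y.
\]
Let $m=10\log n$, and let $\epsilon_{ij}$ be independent random signs. Symmetrization bounds $\|Z\|_{L^m}$ by twice the $L^m$ norm of $\sup|\sum\epsilon_{ij}\delta_{ij}f_{ij}|$.

Condition on $N$ and $\Omega$. Since $\|H\|_\infty\le n\tn H$, clipping $w_{ij}$ to $[-n,n]$ leaves $f_{ij}$ unchanged. Rounding each $w_{ij}$ down to a multiple of $n^{-2}$ then changes the sum by at most $2$. The rounded array is determined by the position of $(x,y)$ relative to at most $3n^5$ lines, so it takes $O(n^{10})$ values.

For each value we use the contraction principle \cite[Theorem 4.12]{LT}. It states that applying 1-Lipschitz maps that fix zero to the coordinates of a Rademacher process increases the $L^m$ norm of its absolute supremum by at most a factor of two. Summing $m$th moments over the $O(n^{10})$ values costs a constant factor after taking the $m$th root. With $A=[\epsilon_{ij}\delta_{ij}]$, we obtain
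\[
\|Z\|_{L^m}\lesssim1+\Big\|\max\big\{\|A\|,\ \zeta^{-1}\|AP_V\|_\infty,\ \zeta^{-1}\|P_UA\|_\infty\big\}\Big\|_{L^m}.
\]
By \cite[Corollary 3.12]{BvH}, $\Prob\{\|A\|>C\sqrt{np}+s\}\le2ne^{-s^2/C}$. Each entry of $AP_V$ or $P_UA$ is a sum of independent centered terms bounded by $\nu/n$, with total variance at most $p\nu/n$. Bernstein's inequality bounds its $L^m$ norm by $O(\zeta\sqrt{np})$. Hence $\|Z\|_{L^m}\lesssim\sqrt{np}$, and Markov's inequality finishes the proof.

\emph{Parts (b) and (c).} The row and column counts follow from the Chernoff bound. The matrix $\sum_i\delta_{ij}U_i^{\star\top}\Us_i$ has mean $pI_r$ and positive semidefinite summands of norm at most $\nu/n$. By the matrix Chernoff bound \cite{Tropp}, its norm exceeds $2p$ with probability at most $re^{-np/(3\nu)}$. The quantity $n^2p\,\Res_{10t_0}(\Ls)$ is a sum of independent $[0,1]$-valued variables with mean at most $(\rho+\eps/100)n^2p\le\eps n^2p/50$. The Chernoff bound gives (c).

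\emph{Part (d).} The entries of $H=\Ls-XY^\top$ are $n^2$ quadratic polynomials in $2nk$ variables. By Warren's bound \cite{Warren}, they realize at most $(Cn/k)^{2nk}$ sign patterns, where zero counts as positive. Fix a pattern $(s_{ij})$. The events $\{(i,j)\in\Omega,\ S^\star_{ij}=0,\ s_{ij}E_{ij}\ge\sigma/4\}$ are independent and have probability at least $p/16$. At least $n^2p/32$ of them occur, except with probability $e^{-n^2p/128}$. On each one, $|N_{ij}+H_{ij}|\ge\sigma/4$ for every $H$ with that pattern. A union bound applies because $k\log n\ll np$. \qed

\subsection{The mean loss}

Let $t$ be admissible, and put $\psi_{ij}(x)=\E[\ell_t(N_{ij}+x)-\ell_t(N_{ij})]$. By Chebyshev's inequality, the event
\[
\mathcal G_{ij}=\{S^\star_{ij}=0,\ |E_{ij}|\le t_0/50\}
\]
fails with probability $O(\eps)\le1/2$. On this event $|N_{ij}|\le t/2$.

The quantity $\ell_t(y+x)-\ell_t(y)-\ell_t'(y)x$ lies in $[0,2h(x)]$. For $|y|\le t/2$ it is at least $h(x)/4$: it equals $x^2/(2t)$ when $|x|\le t/2$, and it is convex in $x$. (For $t=y=0$ it equals $|x|$.) Therefore $h(x)/8\le\psi_{ij}(x)-B_{ij}x\le2h(x)$.

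Let $D=\Lambda W-B$. By \eqref{eq:small}, $\|D\|_\infty\le1/16$, so $|D_{ij}x|\le h(x)/16+4tD_{ij}^2$. This gives
\begin{equation}\label{eq:sand}
\tfrac1{16}h(x)-4tD_{ij}^2\le\psi_{ij}(x)-\Lambda W_{ij}x\le3h(x)+4tD_{ij}^2.
\end{equation}
Each row and column of $D$ has squared norm at most $2\nu\Lambda_+^2/n$, and $\|D\|_\F^2\le2r\Lambda_+^2$.

Now let $t>0$ and $\phi_{ij}(x)=t(\psi'_{ij}(x)-B_{ij})$. This has the sign of $x$ and magnitude at most $\min\{|x|,2t\}$. Considering $\mathcal G_{ij}$ once more, we get
\begin{equation}\label{eq:phi}
\phi_{ij}(x)^2\le2th(x),\qquad|\phi_{ij}(x)-x|\le|x|,\qquad|\phi_{ij}(x)-x|\lesssim\eps|x|\ \text{ if }|x|\le t/2.
\end{equation}

Convexity turns Lemma \ref{lem:events}(a) into a bound on gradients. Let $\bar G=[\psi'_{ij}(H_{ij})]$. For unit vectors $u,v$ and $s>0$,
\[
s\,u^\top Gv\le\cL_t(H+suv^\top)-\cL_t(H)\le s\,u^\top\bar Gv+\frac{s^2}{2t}+\omega\big(2\tn H+s\big).
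\]
Optimizing over $s$ gives
\begin{equation}\label{eq:grad}
\|G-\bar G\|\le\omega+2\sqrt{\omega\tn H/t}.
\end{equation}

\subsection{Factors and the auxiliary norm}

Write $P_U^\perp$ and $P_V^\perp$ for the complementary projectors. Let $\Delta_X=P_U^\perp X$, $\Delta_Y=P_V^\perp Y$ and $K=U^{\star\top}X-V^{\star\top}Y$. Expanding the squares gives
\begin{gather}
2\cR=\|\Delta_X+\Us K\|_\F^2+\|\Delta_Y\|_\F^2=\|\Delta_X\|_\F^2+\|\Delta_Y\|_\F^2+\|K\|_\F^2,\label{eq:R}\\
\tfrac12\|F\|_\F^2=\|\Ls\|_*+\cR-\langle W,H\rangle.\label{eq:ridge}
\end{gather}
Here $\Delta_X+\Us K=X-WY$. For a set $I$ of rows, let $\Pi_I$ be the coordinate projector, and define
\[
X^I=X-\Pi_I\Delta_X,\qquad H^I=\Ls-X^IY^\top=\Pi_{I^c}H+\Pi_IP_UH.
\]
For every $I$ and every splitting $H=H_a+H_b$,
\begin{equation}\label{eq:norm}
\tn{H^I}\le\cR+2\sqrt r\,\|H_a\|_\F+3\sqrt\nu\,\zeta\|H_b\|_1.
\end{equation}
To see this, write $H^I=P_UH+\Pi_{I^c}P_U^\perp HP_V-\Pi_{I^c}\Delta_X\Delta_Y^\top$. The last term has nuclear norm at most $\cR$. In the first two terms, $H_a$ contributes two matrices of rank at most $r$. For $H_b$, take $A_2=H_b$ and $A_1=\Pi_{I^c}P_U^\perp H_b$, and note that each column of $P_U$ has $\ell_1$ norm at most $\sqrt\nu$. The case $I=\varnothing$ bounds $\tn H$, and the same estimate holds for columns. By \eqref{eq:small},
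\begin{equation}\label{eq:zeta}
\omega\sqrt\nu\,\zeta\lesssim\nu\sqrt{(\log n)/(np)}\ll1.
\end{equation}

We will often split $H=H^{\rm s}+H^{\rm l}$, where $H^{\rm s}$ keeps the entries of magnitude at most $t/2$. Then
\begin{equation}\label{eq:split}
\|H^{\rm s}\|_\F^2\le t\,h(H),\qquad|H^{\rm l}_{ij}|\le2h(H_{ij}).
\end{equation}

\subsection{Proof of Lemma \ref{lem:basic}}

By \eqref{eq:norm}--\eqref{eq:split} and $t\Lambda^2\le\cE$,
\[
\omega\tn H\le\big(\eta+2\sqrt r\,\eta+6\omega\sqrt\nu\,\zeta\big)\cE\le\cE/32.
\]
Lemma \ref{lem:events}(a), \eqref{eq:ridge} and \eqref{eq:sand} give
\[
\Phi_t(L)-\Phi_t(\Ls)\ge h(H)/16+\Lambda\cR-8rt\Lambda_+^2-\omega\tn H,
\]
which proves (a).

For (b), put $q(y)=q_{t,t}(y)=\frac t2\min\{y^2/t^2,1\}$. Then $q(y+x)-q(y)\le q(y)+h(x)$, and $\E q(N_{ij})\le\frac t2\cdot\frac\eps{50}$. By Lemma \ref{lem:events}(a) and (c),
\[
\tfrac12tn^2\Res_t(L)\le\tfrac12tn^2\big(\tfrac\eps{25}+\tfrac\eps{50}\big)+h(H)+\omega\tn H.
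\]
This proves (b). \qed

\section{Stationary points (Proof of Proposition \ref{prop:first})}\label{app:first}

If $\cE=0$, then $t=0$ and $H=0$, and there is nothing to prove. Assume that $\cE>0$.

\paragraph{Step 1: comparing with repaired rows.}
Let $e_i=\sum_jh(H_{ij})+\Lambda\|(\Delta_X)_i\|_2^2$, and define column energies $e_j'$ in the same way. For any $I$, stationarity says that $(X^I,Y)$ is no better than $(X,Y)$. By Lemma \ref{lem:events}(a), \eqref{eq:ridge} and \eqref{eq:sand},
\begin{multline*}
\frac1{16}\sum_{i\in I}\sum_jh(H_{ij})+\Lambda\big[\cR(X,Y)-\cR(X^I,Y)\big]\\
\le3\sum_{i\in I}\sum_jh\big((P_UH)_{ij}\big)+\frac{16\nu|I|}{n}t\Lambda_+^2+\omega\big(\tn H+\tn{H^I}\big).
\end{multline*}
Since $2\cR(X,Y)=\|X-WY\|_\F^2+\|\Delta_Y\|_\F^2$, the bracket equals
\[
\frac12\sum_{i\in I}\Big(\|(\Delta_X)_i+\Us_iK\|_2^2-\|\Us_iK\|_2^2\Big)\ge\sum_{i\in I}\Big(\frac14\|(\Delta_X)_i\|_2^2-\frac{2\nu}{n}\cR\Big).
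\]
Next, $\sqrt h$ is subadditive, so $h(x+y)\le2h(x)+2h(y)$. The rows of $P_U$ have squared norm at most $\nu/n$, and its entries have magnitude at most $\nu/n$. Applying these two facts to $H^{\rm s}$ and $H^{\rm l}$ respectively gives $\sum_jh((P_UH)_{ij})\lesssim\nu h(H)/n$. Hence, for an absolute constant $C_1\ge1$ and every $I$,
\begin{equation}\label{eq:rows}
\sum_{i\in I}e_i\le C_1\frac{\nu|I|}n\cE+C_1\omega\big(\tn H+\tn{H^I}\big).
\end{equation}
The same holds for columns. Now fix the heavy sets and their total energy:
\[
I=\{i:e_i>2C_1\nu\cE/n\},\qquad J=\{j:e'_j>2C_1\nu\cE/n\},\qquad\cE_\sharp=\sum_{i\in I}e_i+\sum_{j\in J}e'_j.
\]
For these sets, the first term on the right of \eqref{eq:rows} is at most half of the left side. By \eqref{eq:norm}, for every splitting $H=H_a+H_b$,
\begin{equation}\label{eq:heavy}
\cE_\sharp\lesssim\omega\big(\cR+\sqrt r\|H_a\|_\F+\sqrt\nu\zeta\|H_b\|_1\big).
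\end{equation}
We also have
\begin{equation}\label{eq:alpha}
\alpha:=\nu(|I|+|J|)/n\le\cE_\sharp/\cE\le2.
\end{equation}

\paragraph{Step 2: bounding the heavy energy.}
Put
\[
\theta^2=\cE\big(t+k\nu^2\cE/n^2\big),\qquad H_\circ=\Pi_{I^c}H\Pi_{J^c}.
\]
The matrix $\Pi_{I^c}H^{\rm l}\Pi_{J^c}$ has absolute row and column sums $O(\nu\cE/n)$. By Schur's test,
\begin{equation}\label{eq:schur}
\|\Pi_{I^c}H^{\rm l}\Pi_{J^c}\|\lesssim\nu\cE/n.
\end{equation}
The column space of $H_\circ$ has dimension at most $2k$. Projecting both parts of $H_\circ$ onto it gives $\|H_\circ\|_\F\lesssim\sqrt{t\cE}+\sqrt k\,\nu\cE/n\lesssim\theta$.

Let $H_b$ be the part of $H^{\rm l}$ lying in heavy rows or columns, and let $H_a=H-H_b$. Then $\|H_b\|_1\le2\cE_\sharp$ and $\|H_a\|_\F\lesssim\theta$. By \eqref{eq:zeta}, the last term of \eqref{eq:heavy} can be absorbed. With \eqref{eq:norm}, this gives
\begin{equation}\label{eq:heavy2}
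\cE_\sharp\lesssim\omega(\cR+\sqrt r\,\theta),\qquad\tn H\lesssim\cR+\sqrt r\,\theta.
\end{equation}

Define $X'=X-\Pi_I\Delta_X$ and $Y'=Y-\Pi_J\Delta_Y$. Then $\|F-F'\|_\F^2\le\cE_\sharp/\Lambda$, and
\[
H'-H_\circ=\Pi_IP_UH\Pi_{J^c}+\Pi_{I^c}HP_V\Pi_J+\Pi_IP_UHP_V\Pi_J.
\]
Since $\|\Pi_IP_U\|^2$ and $\|P_V\Pi_J\|^2$ are at most $\alpha$, the contribution of $H^{\rm s}$ has squared Frobenius norm $O(\alpha t\cE)$. In each of the three terms, the contribution of $H^{\rm l}$ has $\ell_1$ norm $O(\alpha\cE)$ and $\ell_\infty$ norm $O(\nu^2\cE/n^2)$. For the first two terms, the $\ell_\infty$ bound uses the definition of $J^c$ and $I^c$. Consequently
\begin{equation}\label{eq:Hp}
\|H'-H_\circ\|_\F^2\lesssim\alpha\theta^2,\qquad\|H'\|_*\le\sqrt{2k}\,\|H'\|_\F\lesssim\sqrt k\,\theta.
\end{equation}

We now use balancedness. Let $Q=UV^\top$, where $U$ and $V$ hold the singular vectors in a compact singular value decomposition of $XY^\top$. Then $X=QY$ and $Y=Q^\top X$. The quadratic form $(\tilde X,\tilde Y)\mapsto\frac12\|\tilde F\|_\F^2-\langle Q,\tilde X\tilde Y^\top\rangle$ lies between $0$ and $\|\tilde F\|_\F^2$, and it vanishes at $F$. So its value at $F'$ is at most $\|F-F'\|_\F^2$. Since $\langle Q-W,\Ls\rangle\le0$,
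\[
\cR(X',Y')\le\|F-F'\|_\F^2+\langle Q-W,X'Y'^\top\rangle\le\|F-F'\|_\F^2+2\|H'\|_*.
\]
As $\cR$ is a quadratic form of the same kind,
\[
\cR\le2\cR(X',Y')+2\|F-F'\|_\F^2\lesssim\cE_\sharp/\Lambda+\sqrt k\,\theta.
\]
Combining this with \eqref{eq:heavy2} and $\eta\ll1$ yields
\begin{equation}\label{eq:key}
\cR+\tn H\lesssim\sqrt k\,\theta,\qquad\cE_\sharp\lesssim\omega\sqrt k\,\theta.
\end{equation}

\paragraph{Step 3: using the residual bound.}
We have $\Lambda\sqrt k\,\theta\le\Lambda\sqrt{kt\cE}+(k\nu\Lambda/n)\cE$. By \eqref{eq:small}, any absolute multiple of $\Lambda\sqrt k\,\theta$ is thus at most $\cE/4+O(kt\Lambda^2)$. Since $\cE\le h(H_\circ)+\cE_\sharp+\Lambda\cR+t\Lambda_+^2$, it follows from \eqref{eq:key} that
\begin{equation}\label{eq:light}
\cE\lesssim h(H_\circ)+kt\Lambda_+^2.
\end{equation}

Take $a>0$ with $a\ge2t$, and write $q=q_{t,a}$. The hypothesis $\Res_t\le\eps$ gives
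\[
\frac1p\sum_\Omega\big[q(N_{ij}+H_{ij})-q(N_{ij})\big]\le\eps an^2.
\]
For $|y|\le t/2$, consider $\frac12[q(y+x)+q(-y+x)]-q(y)$. When $|x|\le a-t/2$, it equals the same expression for $\ell_t$ and is at least $h(x)/4$. For larger $|x|$ it is nondecreasing in $|x|$. So it is always at least $\frac18\min\{h(x),a\}$. The variable $N_{ij}$ is symmetric given $\mathcal G_{ij}$, and $0\le q\le a$. Hence
\[
\E[q(N_{ij}+x)-q(N_{ij})]\ge\tfrac1{16}\min\{h(x),a\}-O(\eps a).
\]
Lemma \ref{lem:events}(a) now gives $\sum_{i,j}\min\{h(H_{ij}),a\}\lesssim\eps an^2+\omega\tn H$. Also $h(x)\le\min\{h(x),a\}+x^2/a$. Substituting in \eqref{eq:light} and absorbing $\omega\tn H$ as before, we obtain
\[
\cE\lesssim\eps an^2+\theta^2/a+kt\Lambda_+^2.
\]
Choose $a=C\theta^2/\cE=C(t+k\nu^2\cE/n^2)$ with a large absolute constant $C$. The middle term is absorbed, leaving $\cE\lesssim\eps tn^2+\eps k\nu^2\cE$. By \eqref{eq:small},
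\begin{equation}\label{eq:Esmall}
\cE\lesssim\eps tn^2,\qquad\text{and hence}\qquad\theta^2\le2t\cE.
\end{equation}
For $t=0$ this contradicts $\cE>0$, which proves the first claim.

\paragraph{Step 4: linearizing the gradient.}
Let $t>0$. Since $H_\circ=\Pi_{I^c}H'\Pi_{J^c}$ has rank at most $2k$, \eqref{eq:light} gives
\[
t\cE\lesssim\|H_\circ\|_\F^2+kt^2\Lambda_+^2\lesssim k\Theta^2.
\]
So $\theta\lesssim\sqrt k\,\Theta$. With \eqref{eq:key} and $t\Lambda\le\Theta$, this gives
\[
\|F-F'\|_\F^2\lesssim k\eta\,\Theta,\qquad t\cE_\sharp+t\omega\tn H\lesssim k\eta\,\Theta^2.
\]
Write $\phi(H)=[\phi_{ij}(H_{ij})]=t(\bar G-B)$. We have three estimates:
\begin{align*}
t\|G-\bar G\|&\lesssim\sqrt{k\eta}\,\Theta&&\text{by \eqref{eq:grad}},\\
\|H'-H_\circ\|&\lesssim\sqrt{t\cE_\sharp}\lesssim\sqrt{k\eta}\,\Theta&&\text{by \eqref{eq:alpha}, \eqref{eq:Hp}, \eqref{eq:Esmall}},\\
\|\phi(H)-H_\circ\|&\lesssim\sqrt{t\cE_\sharp}+\eps\sqrt{t\cE}+\nu\cE/n&&\text{by \eqref{eq:phi}}.
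\end{align*}
In the last line, the first term accounts for heavy rows and columns. The second accounts for the small entries of $H_\circ$. The third accounts for its large entries, by Schur's test as in \eqref{eq:schur}. By \eqref{eq:Esmall}, $\nu\cE/n\lesssim\nu\sqrt\eps\sqrt{t\cE}\lesssim\sqrt{\eps k\nu^2}\,\Theta$. Therefore
\[
\|t(G-B)-H'\|\lesssim\big(\sqrt{k\eta}+\sqrt{\eps k\nu^2}\big)\Theta,
\]
and \eqref{eq:small} completes the proof. \qed

\section{Negative curvature (Proof of Proposition \ref{prop:second})}\label{app:second}

Let $g=\|G\|$. Since $\|B\|\le nb$, Proposition \ref{prop:first} gives $\Theta\le2t(g+2\Lambda_+)$. The bound on $\cE$ therefore follows once we show that $g\lesssim\Lambda_+$.

We may assume that either $b=0$ and $g\ge\Lambda$, or $g\ge\Lambda_+/\gamma$, since otherwise there is nothing to prove. In both cases $\Theta\le6tg$ and $nb\le\gamma g$. With $\xi=13\gamma$,
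\begin{equation}\label{eq:xi}
\|tG-H'\|+\|F-F'\|_\F^2\le\xi tg,\qquad\|H'\|\le2tg.
\end{equation}

\paragraph{Step 1: an inequality on the top eigenspace.}
For a matrix $A$, write $\widehat A=\left[\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right]$. Let $\bar F$ and $\bar F'$ be $F$ and $F'$ with the sign of the lower block reversed. By \eqref{eq:first}, $\widehat GF=\Lambda F$ and $\widehat G\bar F=-\Lambda\bar F$.

Let $\mathcal V$ be spanned by the eigenvectors of $\widehat G$ with eigenvalue at least $\Lambda$. A unit vector $z\in\mathcal V$ has $\bar F^\top z=0$. With $L'=X'Y'^\top$, it follows that
\[
z^\top\widehat{L'}z=\tfrac12\|F'^\top z\|_2^2-\tfrac12\|\bar F'^\top z\|_2^2\ge\tfrac14\|F^\top z\|_2^2-\|F-F'\|_\F^2.
\]
Since $\Ls=H'+L'$, \eqref{eq:xi} gives
\begin{equation}\label{eq:count}
z^\top\widehat{\Ls}z\ge t\,z^\top\widehat Gz+\tfrac14\|F^\top z\|_2^2-\xi tg.
\end{equation}
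The matrix $\widehat{\Ls}$ has exactly $r$ positive eigenvalues. If $g=\Lambda$, the right side of \eqref{eq:count} is positive, so $\dim\mathcal V\le r$, as claimed. It remains to rule out $g>\Lambda$.

\paragraph{Step 2: the factors have a weak direction.}
Suppose that $g>\Lambda$. Let $u,v$ be unit top singular vectors of $G$, and let $z_0=(u,v)/\sqrt2$. This vector is orthogonal to the columns of $F$ and $\bar F$, so $X^\top u=0$ and $Y^\top v=0$.

Let the unit vector $w$ minimize $s:=\|Fw\|_2^2$. If $s=0$, then \eqref{eq:second} gives $g\le\Lambda$, a contradiction. So $F$ has rank $k$, and its columns together with $z_0$ span a subspace of $\mathcal V$ of dimension $k+1>r$. This subspace contains a unit vector $z$ with $z^\top\widehat{\Ls}z\le0$. For that vector, the first two terms on the right of \eqref{eq:count} sum to at least $\min\{tg,\ t\Lambda+s/4\}$. Hence
\begin{equation}\label{eq:weak}
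t\Lambda+s/4\le\xi tg.
\end{equation}

\paragraph{Step 3: the top singular vectors lie near the true subspaces.}
Let $a=\|P_U^\perp X'\|$. From $X=QY$ we get $X'=QY'+A$ with $\|A\|\le2\sqrt{\xi tg}$. Since $P_U^\perp X'Y'^\top=-P_U^\perp H'$,
\[
a^2\le\|P_U^\perp X'X'^\top\|\le\|H'\|+a\|A\|,\qquad\text{so}\qquad a\le2\sqrt{tg}.
\]
Also $\|Y'^\top v\|_2=\|(Y'-Y)^\top v\|_2\le\sqrt{\xi tg}$. The identity
\[
tg\,P_U^\perp u=P_U^\perp(tG-H')v-P_U^\perp X'Y'^\top v
\]
then gives $\|P_U^\perp u\|_2\le\xi+2\sqrt\xi\le1/4$. Likewise $\|P_V^\perp v\|_2\le1/4$. Therefore $(P_Uu)^\top G(P_Vv)\ge g/2$.

Apply \eqref{eq:second} to $P_Uu$, $P_Vv$ and $w$. By Lemma \ref{lem:events}(b) and \eqref{eq:weak},
\[
g\le4s/t+2\Lambda\le16\xi g<g,
\]
a contradiction. \qed

\section{Leave-one-out analysis (Proof of Proposition \ref{prop:loo})}\label{app:loo}

We minimize over a set of incoherent rank-$r$ matrices and show that the constraint is inactive. Throughout, $t\in[t_0/25,10t_0]$.

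For $Z=(Z_1,Z_2)$ with $Z_1,Z_2\in\R^{n\times r}$, put $\tilde U=\Us+Z_1\Sigma^{-1}$ and $\tilde V=\Vs+Z_2\Sigma^{-1}$, and define
\begin{gather*}
L(Z)=\tilde U\Sigma\tilde V^\top=\Ls+Z_1V^{\star\top}+\Us Z_2^\top+Z_1\Sigma^{-1}Z_2^\top,\\
f(Z)=\Phi_t(L(Z))+\frac1{2t_0}\|\mathcal K(Z)\|_\F^2,\qquad\mathcal K(Z)=U^{\star\top}Z_1-Z_2^\top\Vs.
\end{gather*}
Let $\cN$ be the convex set of all $Z$ whose rows have norm at most
\[
\varrho=C_\varrho t_0\sqrt{\nu/n}\,\big(\sqrt r\,\Lambda+\sqrt{(n\log n)/p}\big).
\]
The absolute constant $C_\varrho$ is fixed in Step 2, before $C_{\mathsf{sample}}$ and $c_{\mathsf{noise}}$. No hidden constant depends on it.

By \eqref{eq:snr}, $t_0r\Lambda\lesssim\sqrt{\nu n}\,\varrho\ll\sigma_{\min}$. So on $\cN$ the matrices $\tilde U$ and $\tilde V$ are within $1/4$ of $\Us$ and $\Vs$ in spectral norm, and their rows have norm at most $2\sqrt{\nu/n}$. Thus $L(Z)$ has rank $r$. Its nuclear norm is smooth in $Z$, with differential $\langle Q,dL\rangle$, where $Q=UV^\top$ is its polar factor. The rows and columns of $Q$ have norm $O(\sqrt{\nu/n})$. By \eqref{eq:small},
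\begin{equation}\label{eq:inf}
\|H\|_\infty\le3\sqrt{\nu/n}\,\varrho\le t_0/100\qquad\text{on }\cN.
\end{equation}

\paragraph{Step 1: strong convexity.}
Let $\Gamma$ be the set of observed entries for which $\mathcal G_{ij}$ holds. By \eqref{eq:inf}, $|N_{ij}+H_{ij}|<t$ on $\Gamma$. The set $\Gamma$ can be thinned to a Bernoulli set of rate $p/2$. Since $\nu\log n\ll np$, \cite[Theorem 4.1]{CR} shows that, with probability $1-O(n^{-10})$,
\begin{equation}\label{eq:rip}
p^{-1}\|\PG A\|_\F^2\ge\tfrac14\|A\|_\F^2\qquad\text{for all }A=A_1V^{\star\top}+\Us A_2^\top.
\end{equation}
For $Z,Z'\in\cN$ and $\dot Z=Z'-Z$,
\[
L(Z')-L(Z)=\big(\dot Z_1V^{\star\top}+\Us\dot Z_2^\top\big)+\dot Z_1\Sigma^{-1}Z_2'^\top+Z_1\Sigma^{-1}\dot Z_2^\top.
\]
By Lemma \ref{lem:events}(b), each of the last two terms obeys
\begin{equation}\label{eq:pert}
p^{-1}\|\PO(\cdot)\|_\F^2\le2n(\varrho/\sigma_{\min})^2\|\dot Z\|_\F^2\ll\|\dot Z\|_\F^2.
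\end{equation}
Moreover, $\|\dot Z_1V^{\star\top}+\Us\dot Z_2^\top\|_\F^2+\|\mathcal K(\dot Z)\|_\F^2\ge\|\dot Z\|_\F^2$, because the cross terms cancel.

At $H=0$, \eqref{eq:grad} gives $\|G\|\le\omega$. On $\cN$, Schur's test then gives $\|G\|\le\omega+2n\|H\|_\infty/t$, so $t(\|G\|+\Lambda)\ll\sigma_{\min}$. The function $\Phi_t$ is convex, its loss terms are quadratic on $\Gamma$, and the second-order part of $L(Z')-L(Z)$ is $\dot Z_1\Sigma^{-1}\dot Z_2^\top$. Therefore
\begin{align*}
f(Z')-f(Z)-\langle\nabla f(Z),\dot Z\rangle
&\ge\frac{\|\PG(L(Z')-L(Z))\|_\F^2}{2pt}+\frac{\|\mathcal K(\dot Z)\|_\F^2}{2t_0}-\frac{\|G\|+\Lambda}{\sigma_{\min}}\|\dot Z\|_\F^2\\
&\gtrsim\|\dot Z\|_\F^2/t_0.
\end{align*}
Let $\hat Z$ minimize $f$ over $\cN$. Taking $Z'=\hat Z$ gives
\begin{equation}\label{eq:stab}
\|Z-\hat Z\|_\F^2\lesssim t_0\langle\nabla f(Z),Z-\hat Z\rangle\qquad\text{for all }Z\in\cN.
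\end{equation}
At $Z=0$ we have $\|\nabla f(0)\|_\F\lesssim\sqrt r\,\Lambda$, so
\begin{equation}\label{eq:ZF}
\|\hat Z\|_\F\lesssim t_0\sqrt r\,\Lambda.
\end{equation}

\paragraph{Step 2: the constraint is inactive.}
Fix a grid of spacing $t_0n^{-3}$ in $[t_0/25,10t_0]$, and let $t'$ be the grid point nearest to $t$. Let $f^{(i)}$ be $f$ at scale $t'$, with the loss terms of row $i$ deleted. Let $Z^{(i)}$ minimize $f^{(i)}$ over $\cN\cap\{(Z_1)_i=0\}$. For each grid point, choose it as a measurable function of the data outside row $i$.

Setting row $i$ of $\hat Z_1$ to zero gives a feasible point for this problem. First-order optimality of $Z^{(i)}$ and \eqref{eq:stab} therefore give
\begin{equation}\label{eq:loo}
\|Z^{(i)}-\hat Z\|_\F\lesssim t_0\big\|\nabla_{(Z_1)_i}f^{(i)}(Z^{(i)})\big\|_2+t_0\big\|\nabla f(Z^{(i)})-\nabla f^{(i)}(Z^{(i)})\big\|_\F.
\end{equation}
The first gradient comes only from the nuclear norm and from $\mathcal K$. Its norm is $O\big(\sqrt{\nu/n}\,(\Lambda+\|Z^{(i)}\|_\F/t_0)\big)$.

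In the second term, replacing $t$ by $t'$ changes the gradient by $O(1/n)$. What remains is the gradient of the loss of row $i$. Evaluate $G$, $H$ and $\tilde V$ at $Z^{(i)}$ and $t'$. The part in $Z_2$ is $-G_i^\top\Us_i$, whose norm is at most $\sqrt{2\nu/p}$. The part in $(Z_1)_i$ is
\[
-\frac1p\sum_j\delta_{ij}\,\ell'_{t'}(N_{ij}+H_{ij})\,\tilde V_j.
\]
Condition on the data outside row $i$. We have $H_i=-\Us_iZ_2^{(i)\top}$ and $B=0$, so the mean of this sum has norm $O(\sqrt{\nu/n}\,\|Z^{(i)}\|_\F/t_0)$. The summands are independent, have norm at most $2\sqrt{\nu/n}/p$, and have total variance at most $4\nu/p$. By the matrix Bernstein inequality \cite{Tropp}, the sum is within $O(\sqrt{(\nu\log n)/p})$ of its mean, except with probability $n^{-15}$. Take a union bound over rows, columns and grid points.

Insert these bounds in \eqref{eq:loo}. Use $\|Z^{(i)}\|_\F\le\|\hat Z\|_\F+\|Z^{(i)}-\hat Z\|_\F$, \eqref{eq:ZF} and $\nu\ll n$. The result is
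\[
\|(\hat Z_1)_i\|_2\le\|Z^{(i)}-\hat Z\|_\F\lesssim\varrho/C_\varrho.
\]
The same argument applies to the rows of $\hat Z_2$. For large $C_\varrho$, the point $\hat Z$ is interior to $\cN$, and $\nabla f(\hat Z)=0$.

\paragraph{Step 3: global optimality and uniqueness.}
Evaluate everything at $\hat Z$. In the direction $(\tilde U\mathcal K,-\tilde V\mathcal K^\top)$, the derivative of $L(Z)$ vanishes, while that of $\frac12\|\mathcal K\|_\F^2$ is at least $\|\mathcal K\|_\F^2$. So $\mathcal K=0$. Stationarity now gives $G=\Lambda Q+G_\perp$ with $G_\perp\tilde V=0$ and $\tilde U^\top G_\perp=0$.

We have $H=-\hat Z_1\tilde V^\top-\tilde U\hat Z_2^\top+\hat Z_1\Sigma^{-1}\hat Z_2^\top$. By \eqref{eq:ZF}, $\|H\|_\F\lesssim t\sqrt r\,\Lambda$, and so $\tn H\lesssim tr\Lambda$. Using \eqref{eq:grad} and \eqref{eq:phi},
\[
\|G_\perp\|\le\|G-\bar G\|+\|\bar G-H/t\|+\frac{\|\hat Z\|_\F^2}{t\sigma_{\min}}\lesssim\Big(\sqrt{r\eta}+\eps\sqrt r+\frac{tr\Lambda}{\sigma_{\min}}\Big)\Lambda\ll\Lambda.
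\]
Thus $L(\hat Z)$ minimizes $\Phi_t$.

Any other minimizer $L'$ satisfies $\langle G,L'\rangle=\Lambda\|L'\|_*$, so $L'-L(\hat Z)=A\tilde V^\top$ for some $A$. The loss is affine on the segment between the two minimizers, which forces $\PG(A\tilde V^\top)=0$. By \eqref{eq:rip} and the estimate \eqref{eq:pert}, $A=0$. The bounds \eqref{eq:rates} follow from $\|H\|_\F\lesssim t_0\sqrt r\,\Lambda$ and \eqref{eq:inf}. \qed

\section{Spurious local minima (Proof of Theorem \ref{thm:neg})}\label{app:neg}

\paragraph{Step 1: a small example for the $\ell_1$ loss.}
Let $m=k+2$. Let $T\in\R^{m\times2}$ have rows $(\cos(\pi a/m),\sin(\pi a/m))$ for $1\le a\le m$, so that $T^\top T=\frac m2I_2$. Put
\[
A^\star=TT^\top,\qquad A_0=A^\star-\tfrac m2I_m.
\]
Then $A_0$ has rank $k$, and its nonzero singular values equal $m/2$. We claim that $A_0$ is a strict local minimizer of $\|A-A^\star\|_1$ among matrices of rank at most $k$.

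Let $A$ be such a matrix near $A_0$. Then $H=A^\star-A$ is invertible. Each $x\in\ker A$ satisfies $x=H^{-1}TT^\top x$, and the kernel has dimension at least two. Hence $T^\top H^{-1}T=I_2$, and so $\operatorname{tr}(H^{-1}A^\star)=2$.

Let $d_1,\dots,d_m$ be the diagonal entries of $H$, and let $H_{\rm off}$ be its off-diagonal part. The diagonal entries of $A^\star$ equal one, and the others have magnitude at most $\cos(\pi/m)$. Fix $\vartheta\in(\cos(\pi/m),1)$. Expanding $H^{-1}$ in powers of $H_{\rm off}$ gives, for $A$ close enough to $A_0$,
\[
\sum_a\frac1{d_a}\le2+\frac{4\vartheta}{m^2}\|H_{\rm off}\|_1.
\]
Summing the identity $d=m-m^2/(4d)+(d-m/2)^2/d$ over the diagonal, we find
\[
\|H\|_1\ge\frac{m^2}2+(1-\vartheta)\|H_{\rm off}\|_1+\sum_a\frac{(d_a-m/2)^2}{d_a}.
\]
This proves the claim. Fix $\delta\le1/10$ such that the inequality holds whenever $\|A-A_0\|_\infty\le\delta$.

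Changing one row of $A_0$ within its row space does not increase the rank. By convexity, $(A_0)_a$ is therefore the unique minimizer of $\|v-A^\star_a\|_1$ over that row space. The same holds for columns.

\paragraph{Step 2: enlarging the example.}
Form $\Ls$ and $L_0$ from $A^\star$ and $A_0$ by replacing each entry with a constant block of side $n/m$. The matrix $\Ls$ has the stated properties, and $\|L_0-\Ls\|_\F=\sqrt{m/2}\,\|\Ls\|_\F$. Below, constants may depend on $k$, and $o(1)$ denotes a quantity that tends to zero with $c_k$, uniformly in $n$.

After minimizing over $S$, dividing by $\tau n^2$ and subtracting a constant, the objective of \eqref{eq:ncvx} becomes
\[
\varphi(X,Y)=\frac1{n^2}\sum_{i,j}\big[\ell_\tau(N_{ij}+H_{ij})-\ell_\tau(N_{ij})\big]+\frac{\lambda}{2\tau n^2}\|F\|_\F^2,\qquad H=\Ls-XY^\top.
\]
We will use the bound
\begin{equation}\label{eq:l1approx}
\big|\ell_\tau(y+x)-\ell_\tau(y)-|x|\big|\le\tau+2\min\{|x|,|y|\}.
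\end{equation}
Let $(X,Y)$ minimize the coercive function $\varphi$ over $\mathcal C=\{\|XY^\top-L_0\|_\infty\le\delta\}$, and put $L=XY^\top$. The factors are balanced. The $k$ nonzero singular values of $L$ lie in $[0.4n,0.6n]$, so those of $X$ and $Y$ are of order $\sqrt n$.

Comparing with balanced factors of $L_0$ and using \eqref{eq:l1approx} gives $\|L-\Ls\|_1\le\|L_0-\Ls\|_1+o(1)n^2$. Choose one row and one column uniformly from each block, and let $A$ be the resulting $m\times m$ submatrix of $L$. Then
\[
\E\|A-A^\star\|_1\le\|A_0-A^\star\|_1+o(1).
\]
Step 1 applies to every such $A$. It gives $\E\|A-A_0\|_\F^2=o(1)$, that is, $\|L-L_0\|_\F=o(1)n$.

\paragraph{Step 3: moving to the interior.}
Let $Y_0=L_0^\top X(X^\top X)^{-1}$, so that $\|Y-Y_0\|_\F=o(1)\sqrt n$. The columns of $Y_0$ span the row space of $L_0$, so $L_0=X_0Y_0^\top$ for a unique $X_0$. Both $X_0$ and $Y_0$ are constant on blocks and have singular values of order $\sqrt n$. In particular, their rows are bounded.

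Let $X^+$ minimize $\varphi(\cdot,Y)$ without constraints. This problem separates over rows. By \eqref{eq:l1approx}, the objective for row $i$, multiplied by $n$, equals
\[
n^{-1}\|xY_0^\top-\Ls_i\|_1+o(1)
\]
uniformly over bounded row vectors $x$. By Step 1, the leading term has the unique minimizer $(X_0)_i$. After a well-conditioned change of variables, it is one of $m$ fixed functions. Since the row objective is convex, $X^+_i=(X_0)_i+o(1)$ for every $i$.

Next let $Y^+$ minimize $\varphi(X^+,\cdot)$. The same argument gives $Y^+_j=(Y_0)_j+o(1)$ for every $j$. Thus $\|X^+Y^{+\top}-L_0\|_\infty=o(1)$ and $\varphi(X^+,Y^+)\le\varphi(X,Y)$. So $(X^+,Y^+)$ minimizes $\varphi$ over $\mathcal C$ and lies in its interior. With its optimal $S$, it is a local minimizer of \eqref{eq:ncvx}.

Its value is $1/2+o(1)$, while balanced factors of $\Ls$ have value $o(1)$. Its error is $(\sqrt{m/2}+o(1))\|\Ls\|_\F\ge\|\Ls\|_\F$. \qed

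\paragraph{Necessity of the factor $\nu^{-2}$.}
Take $N=0$, build the example in dimension $n/\mu$, and pad it with zeros. The signal is then $\mu$-incoherent with $\nu=2\mu$. The padded point is still a spurious local minimizer, because the new terms of the objective are nonnegative and vanish there. Its residual is bounded by $\tau$ and supported on $n^2/\mu^2$ entries. It therefore passes the test \eqref{eq:test} with $\eps=4/\nu^2$.

\end{document}
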